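# A Beta Law for the Coverage of the Linked Bayesian Bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

The Linked Bayesian Bootstrap gives a posterior for a targeted parameter defined by an estimating equation with an estimated nuisance parameter. Its credible intervals are known to be asymptotically calibrated when the estimating functions have finite variance. We remove that assumption. If normalized sums of the influence function converge to a non-degenerate law, necessarily that of a stable variable $S$ of some index $\alpha$, we prove that the posterior distribution function at the true parameter converges to the Beta law with parameters $\alpha P(S<0)$ and $\alpha P(S>0)$. Calibration is the case $\alpha=2$. Without any regular variation assumption, we also show that attraction to the normal law is necessary and sufficient for calibration, and that otherwise the ratio of true to nominal error rates is unbounded. Finally, reading the same posterior at estimated Beta quantiles gives asymptotically exact intervals for every unknown $\alpha\in(1,2]$, without subsampling. We apply the results to inverse probability weighting under limited overlap.

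## 1 Introduction

When a parameter is targeted through an estimating equation, a natural test of its posterior is the frequentist coverage of its credible intervals. In causal inference the equation usually contains a propensity score, which must itself be estimated. The Linked Bayesian Bootstrap of Stephens et al. (2023) solves both estimating equations with a single draw of Dirichlet weights. Sabbagh and Stephens (2026, Theorem 4.2) prove that the resulting posterior and the sampling distribution of the estimator have the same normal limit. This Bayesian/frequentist duality yields nominal coverage.

Their theorem needs estimating functions with finite variance. For weighting estimators, which are among its main applications, this can fail when propensity scores approach zero or one (Khan and Tamer, 2010; Ma and Wang, 2020). Bootstrap distributions then have random limits. That fact alone does not tell us how often a credible interval covers the truth. This paper finds the limiting coverage in closed form, determines exactly when it is nominal, and corrects it when it is not.

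In section 2 we describe the procedure and review earlier work. Section 3 contains the Beta law, the converse to the duality theorem, and the recalibrated intervals. In section 4 we apply them to the inverse probability weighting (IPW) estimator. Regularity conditions and proofs are in the supplementary material.

## 2 Bootstrap Methods for Estimating Equations

### 2.1 The Linked Bayesian Bootstrap

Let $O_1,\dots,O_n$ be i.i.d. copies of $O$. The parameter $\eta=(\theta,h)\in\mathbb R^{p+q}$ has true value $\eta_0$, which solves $\mathbb E\,a(O;\eta_0)=0$, where
$$a(O;\eta)=\begin{pmatrix}m(O;\theta,h)\\ u(O;h)\end{pmatrix}\in\mathbb R^{p+q}.$$
The estimator $\hat\eta_n$ solves $\sum_i a(O_i;\eta)=0$. The target is $\tau=c^\top\theta$ for a fixed vector $c$.

**Algorithm 2.1 (Linked Bayesian Bootstrap).** For each posterior draw:

1. Generate independent standard exponentials $\xi_1,\dots,\xi_n$. Put $G_n=\sum_i\xi_i$ and $w_i=\xi_i/G_n$, so that $w\sim\mathrm{Dir}(1,\dots,1)$ (Rubin, 1981).
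2. Solve $\sum_iw_iu(O_i;h)=0$ for $\hat h_{BB}$.
3. Solve $\sum_iw_im(O_i;\theta,\hat h_{BB})=0$ for $\hat\theta_{BB}$, and output $\hat\tau_{BB}=c^\top\hat\theta_{BB}$.

We write $P_W$ for probability over the weights given the data, and $P$ for joint probability. The posterior distribution function and its quantiles are
$$F_n(t)=P_W(\hat\tau_{BB}\le t),\qquad t_n(v)=\inf\{t:F_n(t)\ge v\}.$$
The equal-tailed credible interval is $I_n(\delta)=[t_n(\delta),t_n(1-\delta)]$, for $0<\delta<1/2$.

Let $M_\theta$, $M_h$ and $J_h$ be the expectations at $\eta_0$ of $\partial m/\partial\theta^\top$, $\partial m/\partial h^\top$ and $\partial u/\partial h^\top$. Let $A$ be the block matrix with rows $(M_\theta,M_h)$ and $(0,J_h)$. The influence function of $\hat\tau_n=c^\top\hat\theta_n$ is
$$\psi=-(c^\top,0)A^{-1}a(O;\eta_0)=-c^\top M_\theta^{-1}\{m(O;\theta_0,h_0)-M_hJ_h^{-1}u(O;h_0)\}.$$
Its value at $O_i$ is $\psi_i$, and we put
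$$S_n=\sum_{i=1}^n\psi_i,\qquad V_n^2=\sum_{i=1}^n\psi_i^2,\qquad Q(x)=\mathbb E\min(\psi^2/x^2,1).$$

### 2.2 Bootstrap Methods under Heavy Tails

The duality theorem has been developed for general weights and growing dimension (Chatterjee and Bose, 2005), for semiparametric models (Cheng and Huang, 2010), and for orthogonalized scores under informative sampling (Morikawa et al., 2026). These results concern Gaussian limits.

For a mean with infinite variance, Athreya (1987) and Knight (1989) found the random limit of Efron's bootstrap, and del Barrio and Matrán (2000) studied weighted bootstraps. Hall (1990) and Mason and Shao (2001) characterized convergence of the bootstrap distribution of the mean and of the $t$-statistic. Such results do not settle coverage, because an inconsistent bootstrap may still be calibrated. The wild bootstrap under symmetry is an example (Cavaliere et al., 2013; Cavaliere and Georgiev, 2020).

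The established remedy for asymmetric heavy tails is to resample fewer than $n$ observations. See Romano and Wolf (1999) for means, Ma and Wang (2020) for IPW, and Egger et al. (2026) for gravity regressions. To our knowledge, the Beta law and the converse below are new even for a single mean with no nuisance parameter.

## 3 Asymptotic Results

We use two assumptions, stated in the supplementary material. Assumption 1 consists of the smoothness and consistency conditions of Sabbagh and Stephens, with only a first moment for $a(O;\eta_0)$. Assumption 2 requires $\psi$ to be non-degenerate and prevents the rest of the system from having heavier tails than $\psi$. For non-degenerate $\psi$, it holds automatically in each of these cases:

- all the estimating functions have finite variance;
- $\theta$ is scalar and $u$ has finite variance, whatever the tails of $m$.

### 3.1 The Beta Law

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and suppose that $S_n/b_n\Rightarrow S$ for constants $b_n>0$ and a non-degenerate $S$. Then $S$ is strictly stable with some index $\alpha\in[1,2]$. Put*
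$$\alpha_-=\alpha P(S<0),\qquad \alpha_+=\alpha P(S>0),$$
*and let $B$ be the distribution function of $\mathrm{Beta}(\alpha_-,\alpha_+)$.*

*(a) $n(\hat\tau_n-\tau_0)/b_n\Rightarrow S$.*

*(b) We have*
$$F_n(\tau_0)\Rightarrow\mathrm{Beta}(\alpha_-,\alpha_+).$$
*For every $v\in(0,1)$, both $P\{\tau_0<t_n(v)\}$ and $P\{\tau_0\le t_n(v)\}$ converge to $B(v)$.*

*(c) If $\alpha=2$, the conditional law of $n(\hat\tau_{BB}-\hat\tau_n)/b_n$ converges weakly, in probability, to the law of $S$.*

*(d) If $\alpha<2$, then for every $\delta\in(0,1/2)$,*
$$P\{\tau_0\in I_n(\delta)\}\to B(1-\delta)-B(\delta)<1-2\delta.$$

Under finite variance we have $b_n=\sqrt n$ and $\alpha_\pm=1$, so the Beta law is uniform. Parts (a) and (c), with the Cramér–Wold device, then give the duality of Sabbagh and Stephens. Our conditional limits hold in probability, which is also what their expansions provide.

For $\alpha<2$ the limiting posterior depends on infinitely many extreme observations, yet its mass below the truth has an elementary law. For $1<\alpha<2$, let
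$$\beta=\lim_{x\to\infty}\frac{P(\psi>x)-P(\psi<-x)}{P(|\psi|>x)}$$
be the skewness of the tails. Zolotarev's formula gives
$$\alpha_\pm=\frac\alpha2\pm\frac1\pi\arctan\Big(\beta\tan\frac{\pi\alpha}2\Big).\tag{1}$$
This also holds at $\alpha=2$, with any $\beta$.

Lower and upper credible limits of nominal error $\delta$ thus have limiting errors of order $\delta^{\alpha_-}$ and $\delta^{\alpha_+}$ as $\delta\downarrow0$. The two exponents sum to $\alpha$. Symmetry does not restore calibration, since it gives $\mathrm{Beta}(\alpha/2,\alpha/2)$.

### 3.2 A Converse to Bayesian/Frequentist Duality

Most heavy-tailed distributions belong to no domain of attraction. The next theorem covers these as well.

**Theorem 3.2.** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) $\psi$ is in the domain of attraction of the normal law, that is, $P(|\psi|>x)/Q(x)\to0$ as $x\to\infty$.*

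*(b) For some $b_n$, $n(\hat\tau_n-\tau_0)/b_n\Rightarrow\mathcal N(0,1)$, and the conditional law of $n(\hat\tau_{BB}-\hat\tau_n)/b_n$ converges weakly to $\mathcal N(0,1)$ in probability.*

*(c) $P\{\tau_0\in I_n(\delta)\}\to1-2\delta$ for every $\delta\in(0,1/2)$.*

*(d) For some $K<\infty$, $\limsup_nP\{\tau_0\notin I_n(\delta)\}\le K\delta$ for every $\delta\in(0,1/2)$.*

Duality is therefore the only way in which these intervals can be calibrated. If their error rates are within any fixed multiple of nominal at all levels, they are asymptotically exact.

### 3.3 Recalibrating the Posterior

Theorem 3.1 reduces recalibration to the estimation of two numbers. The following is a prepivoting step in the sense of Beran (1987), in which the Beta law replaces a second layer of resampling.

**Algorithm 3.1 (Beta-calibrated Linked Bayesian Bootstrap).**

1. With a consistent estimator $\hat A$ of $A$, compute $\hat\psi_i=-(c^\top,0)\hat A^{-1}a(O_i;\hat\eta_n)$.
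2. Writing $y_\pm=\max(\pm y,0)$, let
$$\hat Q_\pm(x)=\frac1n\sum_i\min\{(\hat\psi_i)_\pm^2/x^2,1\},\qquad\hat Q=\hat Q_++\hat Q_-.$$
3. For a threshold $x_n$, put
$$\hat\alpha=\log_2\frac{\hat Q(x_n)}{\hat Q(2x_n)}\in[0,2],\qquad\hat\beta=\frac{\hat Q_+(x_n)-\hat Q_-(x_n)}{\hat Q(x_n)}.$$
Obtain $\hat\alpha_\pm$ from (1). If $\hat\alpha\le1$ or is undefined, take $\hat\alpha_\pm=1$.
4. Let $\hat B$ be the $\mathrm{Beta}(\hat\alpha_-,\hat\alpha_+)$ distribution function. Run Algorithm 2.1 and report the limits $\tilde t_n(v)=t_n\{\hat B^{-1}(v)\}$.

**Theorem 3.3.** *Under the conditions of Theorem 3.1, suppose that $\alpha>1$, $x_n\to\infty$ and $\log x_n=o(\log n)$. Then $\hat\alpha_\pm\to\alpha_\pm$ in probability. For every $v\in(0,1)$,*
$$P\{\tau_0\le\tilde t_n(v)\}\to v,\qquad P\{\tau_0<\tilde t_n(v)\}\to v,\qquad\tilde t_n(v)-\tau_0=O_P(b_n/n).$$
*If $\alpha=2$, then also $\tilde t_n(v)-t_n(v)=o_P(b_n/n)$. The same conclusions hold with any other consistent estimators of $\alpha_\pm$.*

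The intervals shrink at the estimator's own rate, which need not be known. When no correction is needed, they agree with the original intervals to first order.

## 4 Weighting Estimators under Limited Overlap

Let $X=(1,W)^\top$ with $W$ standard exponential. Let the binary treatment $Z$ have propensity score $e(X;h_0)$, where $e(X;h)=\mathrm{expit}(h^\top X)$ and $h_0=(0,-s)^\top$ with $s>0$. Let $Y$ be binary, with $P(Y=1\mid Z=1,W=w)\to y_\infty>0$ as $w\to\infty$. The IPW equations for the average treatment effect are
$$m=\frac{ZY}{e(X;h)}-\frac{(1-Z)Y}{1-e(X;h)}-\theta,\qquad u=X\{Z-e(X;h)\}.$$

On $\|h-h_0\|\le1/2$, the derivative $\partial m/\partial h$ is continuous and has an envelope with mean at most $2\mathbb E(1+W)e^{(1+W)/2}<\infty$. The estimators of $h$ are consistent by concavity of the weighted logistic likelihood. Consistency for $\theta$ follows from its explicit formula and this envelope. Hence Assumption 1 holds. Assumption 2 holds because $\theta$ is scalar and $u$ has finite variance.

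Here $\psi$ equals $ZY/e(X;h_0)$ plus a variable with all moments finite, and
$$P\{ZY/e(X;h_0)>x\}\sim\frac{y_\infty}{1+s}\,x^{-1-1/s}.$$
The variance is finite only for $s<1$. At $s=1$ it is infinite, but Theorem 3.2 shows that the intervals are still calibrated. For $s>1$ we have $\alpha=1+1/s$ and $\beta=1$, so
$$F_n(\theta_0)\Rightarrow\mathrm{Beta}(1,1/s).$$
The upper limit then fails with limiting probability $\delta^{1/s}$, and the lower limit with limiting probability $1-(1-\delta)^{1/s}$.

| | $s\le1$ | $s=1.5$ | $s=2$ | $s=3$ | $s=4$ |
|---|---|---|---|---|---|
| Truth below the interval | 2.5 | 1.7 | 1.3 | 0.8 | 0.6 |
| Truth above the interval | 2.5 | 8.5 | 15.8 | 29.2 | 39.8 |
| Coverage | 95.0 | 89.8 | 82.9 | 69.9 | 59.6 |

*Table 1. Limiting percentages for the nominal 95% credible interval, computed from Theorem 3.1.*

In this model no threshold is needed, because the logistic regression already estimates $s$. With $\bar s=\max(\hat s,1)$, Theorem 3.3 shows that
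$$\big[\,t_n\{1-(1-\delta)^{\bar s}\},\ t_n(1-\delta^{\bar s})\,\big]$$
has limiting coverage $1-2\delta$ for every $s>0$.

## 5 Discussion

The duality theorem for the Linked Bayesian Bootstrap is the uniform member of a two-parameter family of Beta laws, and it holds exactly on the domain of attraction of the normal law. In the other stable domains with $\alpha>1$, the posterior still gives exact intervals once its levels are relabelled.

Some condition like Assumption 2 is necessary. Take $m=Y+h^2-\theta$ and $u=W-h$, with $Y$ standard normal and $W$ symmetric stable of index $\alpha'\in(1,4/3)$. Then $\psi=Y$, but $\hat h_{BB}^2$ has order $n^{2/\alpha'-2}\gg n^{-1/2}$, so $F_n(\theta_0)\to0$.

Our limits are pointwise in the distribution of the data, and we give no rates. Theorem 3.2 concerns all levels together and does not exclude correct coverage at an isolated level. When $\alpha$ is near one, the recalibrated levels are extreme and many posterior draws are required.

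## Supplementary Material

### A. Assumptions and standard facts

**Assumption 1.**

1. $a(O;\eta_0)$ is integrable with mean zero, and $m$ and $u$ are differentiable in the parameters near $\eta_0$.
2. On a compact neighbourhood of $\eta_0$, the classes $\{\partial_\theta m(\cdot;\theta,h)\}$, $\{\partial_hm(\cdot;\theta_0,h)\}$ and $\{\partial_hu(\cdot;h)\}$ are Glivenko–Cantelli, and their means are continuous in the parameters.
3. $M_\theta$ and $J_h$ are invertible.
4. $\hat\eta_n$ and $\hat\eta_{BB}$ solve their equations with probability tending to one, and converge to $\eta_0$ in $P$-probability.

Such classes have an integrable envelope $D$, and their Dirichlet-weighted averages converge uniformly in probability (van der Vaart and Wellner, 1996, Problem 2.4.1 and Lemma 3.6.16).

**Assumption 2.** $P(\psi\ne0)>0$. For some $\omega\in\mathbb R^{p+q}$ and $C_0<\infty$, the variable $r=\|a(O;\eta_0)-\omega\psi\|$ satisfies
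$$\mathbb E\min(r^2,xr)\le C_0\,x^2Q(x)\qquad(x\ge1).$$

Since $x^2Q(x)\ge Q(1)>0$, the inequality holds whenever $\mathbb Er^2<\infty$. The two cases in section 3 follow by taking $\omega=0$ and $\omega=(-M_\theta/c,0)$, respectively.

We use the following classical facts (Feller, 1971, Chapter XVII; Kallenberg, 2002, Theorem 15.28; Zolotarev, 1986).

**(F1)** Condition (a) of Theorem 3.2 holds if and only if $S_n/b_n\Rightarrow\mathcal N(0,1)$ for some $b_n$. In that case $V_n/b_n\to1$ and $\max_i|\psi_i|/b_n\to0$ in probability.

**(F2)** A non-degenerate limit $S$ of $S_n/b_n$ is strictly stable. Its index satisfies $\alpha\ge1$ because $\mathbb E|\psi|<\infty$. Moreover $b_n=n^{1/\alpha+o(1)}$, and $Q$ is regularly varying with index $-\alpha$.

**(F3)** If $1\le\alpha<2$, then $S$ has Lévy measure $\nu(dy)=c_\pm|y|^{-1-\alpha}dy$ on $\pm y>0$. Its drift $\gamma$, for truncation at one, is as follows.

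- If $\alpha>1$, then $\gamma=-\int_{|y|>1}y\,\nu(dy)$. By (1), $0<\alpha_\pm\le1$, and $(c_+,c_-)$ is a positive multiple of $(\sin\pi\alpha_+,\sin\pi\alpha_-)$.
- If $\alpha=1$, then $c_+=c_-$, and $S$ is Cauchy with location $\gamma$ and scale $\pi c_+$. Hence $(c_+,\gamma)$ is a positive multiple of $(\sin\pi\alpha_-,\pi\cos\pi\alpha_-)$.

In both cases, for all $\varepsilon>0$,
$$d(\varepsilon):=\gamma\varepsilon^{1-\alpha}=\gamma-(c_+-c_-)\int_\varepsilon^1z^{-\alpha}dz.\tag{2}$$
With $Y_n=\psi/b_n$, we have $nP(\pm Y_n>\varepsilon)\to\nu\{\pm y>\varepsilon\}$, and
$$n\mathbb E[Y_n;|Y_n|\le\varepsilon]\to d(\varepsilon),\qquad n\mathbb E[Y_n^2;|Y_n|\le\varepsilon]\to\int_{|y|\le\varepsilon}y^2\nu(dy).$$

**(F4)** For $s\in\mathbb R$ and $x\in\ell^2$ with norm $V>0$, the variable $T=s+\sum_i(\xi_i-1)x_i$ has variance $V^2$. It has a log-concave density $\varrho$, because log-concavity is preserved by convolution and weak limits. If $F$ is its distribution function, then
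$$\frac{\min\{F(t),1-F(t)\}}{\sqrt{12}\,V}\le\varrho(t)\le\frac1V.$$
This follows from the bounds $1/(\sqrt{12}V)\le\sup\varrho\le1/V$ and the concavity of $\varrho\circ F^{-1}$ (Bobkov and Ledoux, 2019, Appendices A and B).

### B. Linearization without second moments

Put $T_n=\sum_i\xi_i\psi_i$ and $U_n=P_W(T_n\le0)$.

**Lemma B.1.** *Under Assumptions 1 and 2,*
$$n(\hat\tau_n-\tau_0)=S_n+o_P(|S_n|+V_n),\qquad G_n(\hat\tau_{BB}-\tau_0)=T_n+o_P(|T_n|+V_n),$$
*and $n\|\hat\eta_n-\eta_0\|=O_P(|S_n|+V_n)$. Both $F_n(\tau_0)-U_n$ and $F_n(\tau_0-)-U_n$ tend to zero in probability.*

*Proof.* Write $a_i=a(O_i;\eta_0)$. Apply the mean value theorem to each equation, first in $\theta$ and then in $h$. Assumption 1 gives
$$G_n(\hat\eta_{BB}-\eta_0)=-\{A^{-1}+o_P(1)\}\sum_i\xi_ia_i.\tag{3}$$
Let $\rho_i=a_i-\omega\psi_i$, which has mean zero. We show that $\sum_i\xi_i\rho_i=O_P(V_n)$.

Fix $k>1$. For large $n$, choose $x\ge1$ with $nQ(x)=k$. The sum $\sum_i\min(\psi_i^2/x^2,1)$ has mean $k$ and variance at most $k$. Therefore $P(V_n<x)\le k/(k-1)^2$. Splitting $\rho_i$ at norm $x$ and centring both parts gives
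$$\mathbb E\Big\|\sum_i\xi_i\rho_i\Big\|\le(2n\mathbb E[r^2;r\le x])^{1/2}+2n\mathbb E[r;r>x]\le\{(2C_0k)^{1/2}+2C_0k\}x.$$
Markov's inequality, with $k$ large, proves the claim.

Thus $\|\sum_i\xi_ia_i\|=O_P(|T_n|+V_n)$, and (3) gives the expansion of $\hat\tau_{BB}$. The same argument with all $\xi_i=1$ handles $\hat\eta_n$ and $\hat\tau_n$.

Fix $\varepsilon>0$. Outside an event of vanishing probability, $\hat\tau_{BB}-\tau_0$ has the same strict sign as $T_n$ whenever $|T_n|>\varepsilon V_n$. On $\{V_n>0\}$, whose probability tends to one, (F4) gives $P_W(|T_n|\le\varepsilon V_n)\le2\varepsilon$. The last assertion follows. ∎

We pass from $F_n$ to credible limits through
$$\{\tau_0<t_n(v)\}=\{F_n(\tau_0)<v\},\qquad\{F_n(\tau_0-)>v\}\subset\{\tau_0>t_n(v)\}\subset\{F_n(\tau_0-)\ge v\}.\tag{4}$$

### C. The limiting posterior probability

Let $1\le\alpha<2$. Let $x_1,x_2,\dots$ be the points of a Poisson process of intensity $\nu$, in decreasing order of modulus. We realize $S$ as the almost sure limit, as $\varepsilon\downarrow0$, of
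$$S^\varepsilon=d(\varepsilon)+\sum_{|x_i|>\varepsilon}x_i.$$
Then $\mathbb E(S-S^\varepsilon)^2=\int_{|y|\le\varepsilon}y^2\nu(dy)$. Define
$$T=S+\sum_i(\xi_i-1)x_i,\qquad U=P_W(T\le0),$$
where $P_W$ and $\mathbb E_W$ now condition on the points.

**Proposition C.1.** *$U\sim\mathrm{Beta}(\alpha_-,\alpha_+)$.*

We derive an integral equation for the law of $U$ by adding one point to the process, and then solve it. Identity (5) below is a form of the differentiation formula for B-splines (Curry and Schoenberg, 1966). The last step uses Carleman's method for singular integral equations, and ends with a transform familiar from Dirichlet means (Cifarelli and Regazzini, 1990; see Pitman, 2018).

*Proof.* Put $V^2=\sum_ix_i^2$ and $\Gamma=1+1/|x_2|$. Since $V^2$ is positive stable of index $\alpha/2$, $V$ has moments of all orders in $(0,\alpha)$. The variable $\Gamma$ has all moments, because $P(|x_2|\le\varepsilon)$ is the probability that a Poisson variable with mean proportional to $\varepsilon^{-\alpha}$ is at most one. As $2(\alpha-1)<\alpha$, Hölder's inequality gives
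$$\Delta:=V^{\alpha-1}\Gamma^3\in L^2.$$

*Step 1: identities for a fixed configuration.* Given the points, $T$ has characteristic function
$$\varphi(t)=e^{itS}\prod_j\frac{e^{-itx_j}}{1-itx_j}.$$
This decays faster than any power, so the density $\varrho$ is smooth.

Almost surely $\sum_j|x_j|=\infty$. Taking finitely many $\xi_j$ near $0$ or $2$ therefore shows that $T$ is unbounded in both directions. By (F4), $\varrho>0$ everywhere, and $0<U<1$.

Let $\varrho_0$ be the density of $T-x_2\xi_2$, which has variance at least $V^2/2$. Fourier inversion gives $\varrho+x_2\varrho'=\varrho_0$. By (F4),
$$|\varrho'|\le L:=\frac{\sqrt2}{V|x_2|}.$$

With a further independent standard exponential $\xi$, define
$$U(y)=P_W(T+y\xi\le0),\qquad f(y)=\mathbb E_W\,\varrho(-y\xi),\qquad f_2(y)=\mathbb E_W\,\xi\varrho(-y\xi).$$
Write $f=f(0)$, so that $|f(y)-f|\le L|y|$. Note that $f(y)$ is the density at zero of $T+y\xi$. Likewise $f_2(y)$ is the density at zero of $T+y\xi+y\xi'$, with $\xi'$ another independent exponential.

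Integration by parts against the exponential density, and differentiation in $y$, give
$$z(y):=U-U(y)=yf(y),\qquad z'(y)=f_2(y)>0.\tag{5}$$
Thus $z$ maps $\mathbb R$ increasingly onto $(U-1,U)$ and preserves signs.

Next,
$$\varphi'(t)=i\varphi(t)\Big[S+\sum_jx_j\Big\{\frac1{1-itx_j}-1\Big\}\Big],$$
and the $j$th summand has modulus at most $|t|x_j^2$. We may integrate over $\mathbb R$ term by term. Since $\int\varphi'=0$, Fourier inversion yields
$$Sf+\sum_jx_j\{f(x_j)-f\}=0.\tag{6}$$

*Step 2: truncation.* Fix a real $g\in C_c^\infty(0,1)$, extended by zero. Constants $C$ may depend on $g$ and $\nu$.

On $\{g(U)\ne0\}$, (F4) gives $f\ge1/(CV)$, so $L/f\le C\Gamma$. For $|y|\le1$ we have $f(y)\ge\frac f2P_W(L\xi\le f/2)$. Using $1-e^{-t}\ge t/(1+t)$, we obtain
$$f(y)\ge\frac1{CV\Gamma}\qquad(|y|\le1,\ g(U)\neq0).\tag{7}$$

For $0<\varepsilon\le1$, put
$$D_\varepsilon=g(U)f^{-\alpha}\Big\{d(\varepsilon)f+\sum_{|x_j|>\varepsilon}x_jf(x_j)\Big\}.$$
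By (6), the expression in braces equals
$$-(S-S^\varepsilon)f-\sum_{|x_j|\le\varepsilon}x_j\{f(x_j)-f\}.$$
Hence
$$|D_\varepsilon|\le C\Delta\Big(|S-S^\varepsilon|+\sum_{|x_j|\le\varepsilon}x_j^2\Big).$$
The last factor tends to zero in $L^2$, so $\mathbb ED_\varepsilon\to0$.

*Step 3: adding a point.* Mecke's formula for a Poisson process $N$ states that
$$\mathbb E\sum_{x\in N}\chi(x,N)=\int\mathbb E\chi(y,N+\delta_y)\,\nu(dy)$$
for non-negative or integrable $\chi$ (Last and Penrose, 2017, Theorem 4.1).

Adding a point $y$ replaces $T$ by $T+y\xi$. It therefore replaces $U$ and $f$ by $U(y)$ and $f(y)$, and the value of $f(\cdot)$ at the new point is $f_2(y)$. By (5), the substitution $z=yf(y)$ gives
$$f(y)^{-\alpha}f_2(y)\,y\,\nu(dy)=c_\pm\,\mathrm{sgn}(y)\,|yf(y)|^{-\alpha}f_2(y)\,dy=z\,\nu(dz).$$
With $E_\varepsilon=[-1,1]\setminus[z(-\varepsilon),z(\varepsilon)]$, and because $g(U-z)=0$ for $z\notin(U-1,U)$, it follows that
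$$\mathbb E\Big[g(U)f^{-\alpha}\sum_{|x_j|>\varepsilon}x_jf(x_j)\Big]=\mathbb E\int_{E_\varepsilon}g(U-z)\,z\,\nu(dz).\tag{8}$$

To justify (8), first make the same calculation with absolute values. Since $|g(U-z)|\le|g(U)|+C|z|$ and $\alpha-1<\alpha/2$, the inner integral is then at most
$$C+C|g(U)|\max_\pm|z(\pm\varepsilon)|^{-\alpha/2}.$$
By (7), this is at most $C+C(V\Gamma/\varepsilon)^{\alpha/2}$, which is integrable.

Now $d(\varepsilon)f^{1-\alpha}=d(\varepsilon f)$. From (2) and (8),
$$\mathbb ED_\varepsilon=\mathbb E\Big[\int_{E_\varepsilon}\{g(U-z)-g(U)\}\,z\,\nu(dz)+g(U)(\gamma+R_\varepsilon)\Big],$$
where
$$R_\varepsilon=c_+\int_{\varepsilon f(\varepsilon)}^{\varepsilon f}z^{-\alpha}dz-c_-\int_{\varepsilon f(-\varepsilon)}^{\varepsilon f}z^{-\alpha}dz.$$
Each interval of integration has length at most $L\varepsilon^2$. So (7) gives $|g(U)R_\varepsilon|\le C\varepsilon^{2-\alpha}\Delta$. Letting $\varepsilon\downarrow0$ and using dominated convergence, we arrive at
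$$\mathbb E\,\mathcal Ag(U)=0,\qquad\mathcal Ag(t):=\gamma g(t)+\int_{|z|\le1}\{g(t-z)-g(t)\}\,z\,\nu(dz).\tag{9}$$

*Step 4: a boundary condition.* All powers below are principal. We claim that, for a constant $\kappa>0$ and boundedly in $t\in(0,1)$,
$$\lim_{y\downarrow0}\operatorname{Im}\Big\{e^{i\pi\alpha_-}\int g(s)(s+iy-t)^{-\alpha}ds\Big\}=-\kappa\,\mathcal Ag(t).\tag{10}$$

For $\alpha>1$, put
$$I_\pm=\frac1{\alpha-1}\int_0^\infty g'(t\mp z)z^{1-\alpha}dz.$$
Integration by parts shows that the integral in (10) tends boundedly to $I_--e^{-i\pi\alpha}I_+$. The left side of (10) is thus $I_-\sin\pi\alpha_-+I_+\sin\pi\alpha_+$. Another integration by parts gives $\mathcal Ag(t)=-(c_+I_++c_-I_-)$.

For $\alpha=1$, put $I=\mathrm{p.v.}\int g(s)(s-t)^{-1}ds$. By the Sokhotski–Plemelj formula, the left side of (10) is $I\sin\pi\alpha_--\pi g(t)\cos\pi\alpha_-$. Also $\mathcal Ag(t)=\gamma g(t)-c_+I$.

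In both cases (10) follows from (F3).

Let $\Psi(\zeta)=\mathbb E(\zeta-U)^{-\alpha}$. Then $|\Psi(\zeta)|\le|\operatorname{Im}\zeta|^{-\alpha}$ and $\Psi(\bar\zeta)=\overline{\Psi(\zeta)}$. Consider $e^{i\pi\alpha_-}\Psi$ in the upper half-plane and $e^{-i\pi\alpha_-}\Psi$ in the lower half-plane. By (9) and (10), these have the same distributional boundary value on $(0,1)$. Two holomorphic functions with polynomial growth towards an interval and equal distributional boundary values continue each other across it (Hörmander, 1990, Section 3.1).

*Step 5: solution.* Define, on $\mathbb C\setminus[0,1]$,
$$H(\zeta)=\mathbb E\Big[\Big(\frac\zeta{\zeta-U}\Big)^{\alpha_+}\Big(\frac{\zeta-1}{\zeta-U}\Big)^{\alpha_-}\Big].$$
This function is holomorphic and tends to one at infinity. For $\pm\operatorname{Im}\zeta>0$ it equals $\zeta^{\alpha_+}(1-\zeta)^{\alpha_-}e^{\pm i\pi\alpha_-}\Psi(\zeta)$. By Step 4, it extends holomorphically to $\mathbb C\setminus\{0,1\}$.

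Near zero, $|H(\zeta)|\le C|\operatorname{Im}\zeta|^{-\alpha}$. Apply the sub-mean-value inequality to $|H|^{1/2}$ on the disc with centre $\zeta$ and radius $|\zeta|/2$. Since $\alpha/2<1$, this gives $|H(\zeta)|\le C|\zeta|^{-\alpha}$. Thus $H$ has at most a simple pole at zero. Its residue vanishes, because $\alpha_-\le1$ and $U>0$ imply
$$tH(-t)=(1+t)^{\alpha_-}\,t^{1-\alpha_-}\,\mathbb E\Big(\frac t{t+U}\Big)^\alpha\to0\qquad(t\downarrow0).$$
The same argument applies at one, using $\alpha_+\le1$ and $U<1$.

Liouville's theorem now gives $H\equiv1$. Equivalently,
$$\mathbb E(1-sU)^{-\alpha}=(1-s)^{-\alpha_-}\qquad(|s|<1).$$
Comparing coefficients, $\mathbb EU^k=\prod_{j=0}^{k-1}(\alpha_-+j)/(\alpha+j)$. These are the moments of $\mathrm{Beta}(\alpha_-,\alpha_+)$, and they determine the law. ∎

### D. Proofs of the theorems

**Proof of Theorem 3.1.** Strict stability is (F2).

Suppose first that $\alpha=2$, and rescale so that $S\sim\mathcal N(0,1)$. By (F1) and Lindeberg's theorem, the conditional law of
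$$\frac{T_n-S_n}{b_n}=\sum_i(\xi_i-1)\frac{\psi_i}{b_n}$$
converges weakly to $\mathcal N(0,1)$ in probability. Hence $U_n=\Phi(-S_n/b_n)+o_P(1)$ is asymptotically uniform, where $\Phi$ is the normal distribution function. Lemma B.1, (4) and $G_n/n\to1$ give (a), (b) and (c).

Now let $\alpha<2$. Let $y^{(n)}\in\ell^2$ list the $\psi_i/b_n$ by decreasing modulus, followed by zeros. We use the convergence
$$(S_n/b_n,\,y^{(n)})\Rightarrow(S,x)\quad\text{in }\mathbb R\times\ell^2,\tag{11}$$
a version of the representation of LePage et al. (1981).

To verify (11), delete the entries of modulus at most $\varepsilon$ and replace their sum by $d(\varepsilon)$. The truncated pair converges to its Poisson counterpart by (F3) and the Poisson limit theorem, since the limiting moduli have no ties. By (F3), the expected squared truncation error converges to $2\int_{|y|\le\varepsilon}y^2\nu(dy)$. This vanishes as $\varepsilon\downarrow0$, which proves (11).

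The map $(s,x)\mapsto s+\sum_i(\xi_i-1)x_i$ is continuous into $L^2(P_W)$, and its value has no atoms when $x\ne0$. So (11) gives $U_n\Rightarrow U$ and $V_n=O_P(b_n)$. Lemma B.1, Proposition C.1 and (4) prove (a) and (b).

For (d), both Beta parameters are at most one, and they are not both one. The density $B'$ is therefore strictly convex. Its symmetrization $\{B'(v)+B'(1-v)\}/2$ increases strictly with $|v-1/2|$. Its average over $[\delta,1-\delta]$ is thus smaller than its average over $(0,1)$, which is one. ∎

**Proof of Theorem 3.2.** By (F1) and Theorem 3.1, (a) implies (b). Under (b),
$$t_n(v)=\hat\tau_n+\frac{b_n}n\{\Phi^{-1}(v)+o_P(1)\},$$
which gives (c). Clearly (c) implies (d).

It remains to show that (d) implies (a). We use products of the kind that occur in empirical likelihood and in the dual bounds of Honda and Takemura (2010).

Let $U_n^*=\min(U_n,1-U_n)$. By (d), (4) and Lemma B.1, with $K'=\max(2K,4)$,
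$$\limsup_nP(U_n^*\le v)\le K'v\qquad(v>0).\tag{12}$$

Suppose that (a) fails. Then, for some $\kappa>0$, we have $P(|\psi|>x)\ge2\kappa Q(x)$ along a sequence $x\to\infty$. Along this sequence take $n=\lfloor1/Q(x)\rfloor$, and let $Y_i$ be $\psi_i/x$ clipped to $[-1,1]$. Eventually
$$n\mathbb EY_1^2\le1,\qquad nP(|Y_1|=1)\ge\kappa.$$

Fix $t>1$. Since $(1+ty)_++(1-ty)_+=2+(t|y|-1)_+$, there is a sign $\sigma$, possibly depending on $n$, such that
$$\mu:=\mathbb E(1+\sigma tY_1)_+\ge1+\frac{\kappa(t-1)}{2n}.$$
Put $\Lambda=\prod_{i=1}^n(1+\sigma tY_i)_+$. If $\Lambda>0$, then $\sigma Y_i>-1$ for all $i$, so $\sigma\psi_i/x\ge\sigma Y_i$. Consequently
$$U_n^*\le P_W(\sigma T_n\le0)\le\mathbb E_W\exp\Big(-t\sigma\sum_i\xi_iY_i\Big)=\frac1\Lambda.\tag{13}$$

Eventually $\mathbb E\Lambda=\mu^n\ge M:=e^{\kappa(t-1)/4}$. Each factor of $\Lambda$ has variance at most $t^2/n$, and $\mu\ge1$, so $\mathbb E\Lambda^2\le\mu^{2n}e^{t^2}$.

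Let $\Lambda'=M\Lambda/\mu^n\le\Lambda$ and $R=2Me^{t^2}$. Using $\min(y,R)\ge y-y^2/R$ and then (13),
$$\frac M2\le\mathbb E\min(\Lambda',R)\le1+\int_1^RP(U_n^*\le1/s)\,ds.$$
By (12) and Fatou's lemma, $M/2\le1+K'\log R$. The left side grows exponentially in $t$ and the right side quadratically. This is a contradiction for large $t$. ∎

**Proof of Theorem 3.3.** Let $Q_\pm(x)=\mathbb E\min(\psi_\pm^2/x^2,1)$. By (F2), $Q(x)/Q(2x)\to2^\alpha$ as $x\to\infty$. If $\alpha<2$, Karamata's theorem gives $(Q_+-Q_-)/Q\to\beta$. We show that, for $x=x_n$ and $x=2x_n$,
$$\hat Q_\pm(x)=Q_\pm(x)+o_P\{Q(x)\}.\tag{14}$$

With $\psi_i$ in place of $\hat\psi_i$, (14) follows from Chebyshev's inequality. Indeed, the variance is at most $Q(x)/n$, and $nQ(x)\ge nQ(1)/x^2\to\infty$. By Minkowski's inequality it remains to prove
$$\frac1n\sum_i\min\{(\hat\psi_i-\psi_i)^2/x^2,1\}=o_P\{Q(x)\}.\tag{15}$$

Fix $\varepsilon\in(0,1)$. With probability tending to one, for all $i$,
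$$|\hat\psi_i-\psi_i|\le\varepsilon|\psi_i|+\varepsilon r_i+C\|\hat\eta_n-\eta_0\|D(O_i).$$
By Assumption 2, the first two terms contribute to (15) a quantity whose expectation is at most
$$3(1+C_0)Q(x/\varepsilon)\sim3(1+C_0)\varepsilon^\alpha Q(x).$$
For the third term, use $\min(y^2,1)\le y$ for $y\ge0$, together with Lemma B.1. Its contribution is $O_P\{b_n/(nx)\}$. This is $o_P(x^{-2})$, and hence $o_P\{Q(x)\}$, because $b_n/n=n^{1/\alpha-1+o(1)}$ and $x=n^{o(1)}$. Letting $\varepsilon\downarrow0$ proves (15), and so (14).

Thus $\hat\alpha\to\alpha$ in probability, and $\hat\beta\to\beta$ when $\alpha<2$. When $\alpha=2$, we have $|\hat\beta|\le1$ and $\tan(\pi\hat\alpha/2)\to0$. In either case $\hat\alpha_\pm\to\alpha_\pm$. The rest of the proof uses only this consistency.

It gives $\hat B^{-1}(v)\to B^{-1}(v)\in(0,1)$ in probability. The coverage statements follow from (4), Lemma B.1, Theorem 3.1(b) and Slutsky's lemma.

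Lemma B.1 also gives $\hat\tau_{BB}-\tau_0=O_P(b_n/n)$. The same bound therefore holds for posterior quantiles, uniformly over levels in a compact subset of $(0,1)$. Finally, if $\alpha=2$ then $B^{-1}(v)=v$, and Theorem 3.1(c) gives $\tilde t_n(v)-t_n(v)=o_P(b_n/n)$. ∎
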